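# Multi-Stack Depth: Each Stack After the First Can Lower the Compression Ratio from 1 to 0

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordon and Moser measure the pushdown depth of a binary sequence by how much better it can be compressed with a binary stack than with a unary one, and they exhibit depth levels close to $1/2$. This paper determines what the stacks after the first are worth. We consider deterministic information lossless compressors that read their input once and make a bounded number of moves per bit. We show that every non-increasing list $a_1\ge a_2\ge\cdots$ of numbers in $[0,1]$ is the list of optimal compression ratios of a single sequence with $1,2,\ldots$ stacks. In particular, for each $k\ge1$ there is a normal sequence whose optimal ratio is $1$ with $k$ stacks and $0$ with $k+1$ stacks.

The lower bounds survive if the compressor is given any number of unary stacks, $n^\beta$ bits of freely usable memory for a fixed $\beta<1$, and total time $o(n\log n/\log\log n)$. For $k\ge2$, its stacks may also be replaced by Turing machine tapes. It follows that the possible lists of depth levels between $k$ and $k+1$ stacks, for $k\ge1$, are exactly the non-negative lists with sum at most $1$.

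## 1 Introduction

Bennett's logical depth [4] distinguishes data whose regularities are expensive to uncover from data that is trivial or random. Its feasible versions compare two classes of algorithms, and call a sequence deep when the stronger class saves a constant fraction of a bit per symbol over the weaker one. Doty and Moser [8] developed this idea for finite-state transducers.

Jordon and Moser [11] let the two classes differ in their storage, setting pushdown compressors against compressors whose stack is unary. They reach a depth level close to $1/2$ with sequences in which a random string is followed by its reversal. The same device separates a stack from finite memory in the work of Doty and Nichols [9], and from Lempel-Ziv compression in the work of Mayordomo, Moser and Perifel [13]. Becher, Carton and Heiber [2] studied which kinds of storage can compress a normal sequence. Carton and Perifel [5] showed that one deterministic stack can do so over a sufficiently large alphabet.

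These results raise the question of what further stacks contribute. Two stacks suffice to simulate a Turing machine, so the question is only interesting because the model of [11] bounds the number of moves per input bit. Asking what a stack is worth therefore also means asking how much time is needed to do without it.

We show that, from one stack onwards, the optimal compression ratios obey no law except monotonicity (Theorem 3.3). Any one additional stack can turn an incompressible sequence into one of optimal ratio $0$. Unary stacks cannot replace it, and neither can a slowdown of $o(\log n/\log\log n)$. This gives an exact description of the possible depth levels (Corollary 3.4). It also gives a sequence that $k+1$ stacks predict with arbitrarily small error frequency, while every $k$-stack predictor is wrong half of the time (Corollary 6.5). Our sequences are obtained probabilistically. On them a single stack does no better than finite memory, so we add nothing about the first stack.

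The closest earlier results concern on-line simulation. Aanderaa [1] proved that $k$ tapes cannot simulate $k+1$ stacks in real time. Paul, Seiferas and Simon [16] recast his argument using Kolmogorov complexity, Paul [15] obtained a superlinear bound, and Paturi et al. [14] treated probabilistic simulators. A recent preprint [17] determines the cost of on-line simulation by two tapes to be $\Theta(T\log T/\log\log T)$, so this order of growth is not new here.

Such bounds say that a fast machine with too few stores cannot answer every query correctly. A compressor has a much easier task. It may ignore most of its input, it may be wrong almost half of the time on the rest, and it is shown every correct answer afterwards. We prove that it still cannot save any constant fraction of the bits.

Strict hierarchies of ratios are known for finite-state gamblers and compressors with several forward-moving, read-only heads [10, 12]; see also [7]. Like [10], we use parities of earlier bits. Our opponents can also copy and recode what they have stored. We charge them for this by the overlap method of Cook and Aanderaa [6, 1], in the information-theoretic form of [16]. The step that yields complete incompressibility is Lemma 6.3. It shows that a short string, however it was prepared, gives even slight help with only a few alignments of $k+1$ random strings.

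## 2 Preliminaries

### 2.1 Notation

Strings and sequences are binary, logarithms are in base $2$, and $S\upharpoonright n$ is the prefix of $S$ of length $n$. We write $K(x\mid y)$ for prefix-free Kolmogorov complexity. If $x$ is uniform in $\{0,1\}^n$ and independent of $y$, then counting gives

$$\Pr[K(x\mid y)<n-d]\le 2^{-d}.\tag{1}$$

### 2.2 Multi-Stack Compressors

**Definition 2.1.** A *$k$-stack compressor* is a deterministic machine with finitely many states, some of which are *reading states*, and $k$ stacks over a finite alphabet. In one step it inspects its state, the top symbols and, if it is in a reading state, the next input bit. It then changes state, pushes or pops at most one symbol on each stack, and outputs a string. The number of consecutive non-reading steps is bounded by a constant depending on the machine.

The computation of $C$ on $x$ ends when all of $x$ has been read and $C$ is in a reading state. We write $C(x)$ for its output, $q_C(x)$ for its final state and $T_C(x)$ for its number of steps.

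**Definition 2.2.** $C$ is *information lossless (IL)* if $x\mapsto(C(x),q_C(x))$ is injective. We write $\mathrm{IL}_k$ for the class of IL $k$-stack compressors, and set

$$\rho_k(S)=\inf_{C\in \mathrm{IL}_k}\liminf_{n\to\infty}\frac{|C(S\upharpoonright n)|}{n},\qquad R_k(S)=\inf_{C\in \mathrm{IL}_k}\limsup_{n\to\infty}\frac{|C(S\upharpoonright n)|}{n}.$$

Stack symbols can be coded in binary at the cost of a constant number of extra steps. The class $\mathrm{IL}_0$ consists of the IL finite-state compressors. The IL pushdown compressors of [11] become members of $\mathrm{IL}_1$ once each transition is spread over several steps.

A *$k$-stack predictor* is a machine as in Definition 2.1 that has no output, and whose reading states each carry a guess for the next bit.

### 2.3 Extended Compressors

We prove our lower bounds for a larger class.

**Definition 2.3.** An *extended compressor* is defined as above, with three changes.

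1. Its states are binary strings, and its step function and set of reading states are computable. For some constant $0<\beta<1$, its state after $t$ steps has length $O(t^\beta)$.
2. It may make any finite number of consecutive non-reading steps.
3. Each of its stores is a stack or a one-dimensional tape with one head. In a step, a tape head scans a cell, may overwrite it, and then moves by at most one cell.

Extended predictors are defined likewise, with computable guesses.

Any fixed number of unary stacks can be kept in the state as binary counters. The state can also hold the last $n^\beta$ input bits, so the compressor may delay its decisions. A tape can imitate a stack step for step, by holding a newly pushed symbol in the state until the next step. There are countably many extended compressors.

If $y$ occurs in the input directly after the prefix $x$, the steps *during $y$* are those made on $xy$ but not on $x$. We write $\operatorname{time}(y)$ for their number and $\operatorname{out}(y)$ for the length of their output.

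**Lemma 2.4.** *Let $C$ be an IL extended compressor. A substring $y$ of its input can be computed from:*

- *$|y|$, the states before and after $y$, and the output during $y$;*
- *for each store, the contents and head position, when $y$ begins, of an interval containing every cell scanned during $y$. For a stack, this means a top portion containing every old symbol inspected during $y$.*

*Proof.* Let $x$ be the prefix before $y$. Run $C$ from the given partial configuration on each $y'$ of length $|y|$, and abandon any run that needs a cell which was not supplied. Every remaining run is the true continuation of the computation on $x$. If its output and final state are the given ones, then $xy'$ and $xy$ have the same output and final state. Hence $y'=y$. ∎

## 3 Multi-Stack Depth

We follow the almost everywhere pattern used for pushdown depth in [11].

**Definition 3.1.** For $k\ge1$, the *$k$-stack depth level* $d_k(S)$ is the supremum of all $\alpha\ge0$ such that

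$$(\forall C\in \mathrm{IL}_k)(\exists C'\in \mathrm{IL}_{k+1})(\forall^\infty n)\quad |C(S\upharpoonright n)|-|C'(S\upharpoonright n)|\ge\alpha n.$$

### 3.1 Basic Properties of Multi-Stack Depth

The first part of the next lemma shows that trivial sequences ($R_k=0$) and incompressible sequences ($\rho_{k+1}=1$) have level $0$.

**Lemma 3.2.** *For every sequence $S$ and every $k\ge1$,*

$$\rho_k(S)-R_{k+1}(S)\le d_k(S)\le R_k(S)-\rho_{k+1}(S).$$

*Moreover, $\sum_{k\ge1}d_k(S)\le1$.*

*Proof.* For the left inequality, choose $C'$ nearly attaining $R_{k+1}(S)$. For the right one, choose $C$ nearly attaining $R_k(S)$.

Now let $\alpha_1,\ldots,\alpha_m$ satisfy the condition of Definition 3.1 for $k=1,\ldots,m$. Start with the identity compressor $C_1$. Successively choose $C_{k+1}\in\mathrm{IL}_{k+1}$ that saves $\alpha_kn$ bits over $C_k$ for almost all $n$. Output lengths are non-negative, so $\sum\alpha_k\le1$. ∎

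### 3.2 The Possible Ratios and Depth Levels

The following is our main result. Sections 4 to 6 contain its proof.

**Theorem 3.3.** *Let $1\ge a_1\ge a_2\ge\cdots\ge0$. There is a sequence $S$ with the following properties.*

1. *$\rho_k(S)=R_k(S)=a_k$ for all $k\ge1$, and $\rho_0(S)=R_0(S)=a_1$.*
2. *Let $C$ be an IL extended compressor with $k\ge1$ stacks, or with $k\ge2$ tapes. For every $\varepsilon>0$ there is a constant $c$ such that, for almost all $n$,*

$$|C(S\upharpoonright n)|\ \ge\ (a_k-\varepsilon)n-c\,T_C(S\upharpoonright n)\,\frac{\log\log n}{\log n}.\tag{2}$$

*In particular, if such a $C$ has $T_C(S\upharpoonright n)=o(n\log n/\log\log n)$, then $\liminf_n|C(S\upharpoonright n)|/n\ge a_k$.*

The bound on the sum in Lemma 3.2 is therefore the only constraint on depth levels, even among sequences that are shallow for finite-state and pushdown depth.

**Corollary 3.4.** *A list $(\alpha_k)_{k\ge1}$ of non-negative reals equals $(d_k(S))_{k\ge1}$ for some $S$ if and only if $\sum\alpha_k\le1$. In that case $S$ can be chosen normal, not finite-state deep and not pushdown deep.*

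*Proof.* Necessity is in Lemma 3.2. For sufficiency, apply Theorem 3.3 with $a_k=1-\sum_{i<k}\alpha_i$. Lemma 3.2 gives $d_k(S)=a_k-a_{k+1}=\alpha_k$.

Here $\rho_0(S)=\rho_1(S)=1$. A sequence of finite-state ratio $1$ is normal [3], and normal sequences are not finite-state deep [8]. Sequences of pushdown ratio $1$ are not pushdown deep [11]. ∎

## 4 Construction of the Sequence

The sequence is made of segments of *types* $0,1,2,\ldots,\infty$. Type $0$ is trivial and type $\infty$ is random. For $1\le k<\infty$, type $k$ will be easy for $k+1$ stacks and incompressible for $k$ stacks. Put

$$f_0=1-a_1,\qquad f_k=a_k-a_{k+1}\quad(1\le k<\infty),\qquad f_\infty=\lim_k a_k.$$

These numbers sum to $1$. For $k\ge1$ we have $\sum_{\tau\ge k}f_\tau=a_k$, where the sum includes $\tau=\infty$. Fix a list $\tau_1,\tau_2,\ldots$ in which each type $\tau$ has limiting frequency $f_\tau$. Such a list exists by the strong law of large numbers.

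### 4.1 Stages and Segments

We build $S$ in stages $j=1,2,\ldots$. In stage $j$, let $N=2^j$, and let $J$ be the power of two with $j\le J<2j$. The stage consists of $j$ segments, of types $\tau_1,\ldots,\tau_j$, except that a finite type $k>j-4$ is replaced by $0$. A segment has the form

$$1^k0\;1^N0\;\;1y_1\;1y_2\;\cdots\;1y_j\;\;0.$$

Here $k$ is the type, and type $\infty$ is written as $k=0$. We call $1^k01^N0$ the *header*. The *rounds* $y_i$ have length $N$ and are filled as follows. All random choices are independent and uniform.

- In type $0$, every round is $0^N$.
- In type $\infty$, every round is a fresh random string.
- In type $1$, all rounds equal one random string $w$.
- In type $k$ with $2\le k<\infty$, put $h=k+1$ and choose a random *table* $X$ with rows $X_1,\ldots,X_h\in\{0,1\}^N$. The string $y_1\cdots y_h$ lists the $N$ columns of $X$. The other $j-h$ rounds are *parity rounds*, described in Section 4.2.

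A segment has length $jN+O(N)$, and a prefix ending in stage $j$ has length $n=\Theta(j^22^j)$. Fix a type $\tau$. Uniformly in $i\le j$, at least $f_\tau i-o(j)$ of the first $i$ segments of stage $j$ have type $\tau$. Summing over stages gives

$$\text{the complete segments of type }\tau\text{ in }S\upharpoonright n\text{ have total length at least }f_\tau n-o(n).\tag{3}$$

### 4.2 Parity Rounds

A parity round is essentially the bitwise sum of the $h$ rows. The rows are repeatedly shifted against one another, by small random amounts and at many scales.

Put $D=J^{11h}$ and $B=\lfloor j/(2\log D)\rfloor$. We organise the positions of the round as a tree of intervals, called *nodes*. The root is the whole round, and the nodes at depth $B$ are the *leaves*. A node $v$ of length $m$ at a smaller depth consists of three parts:

- an *opening zone* of length $m/J^2$;
- a middle part, divided into *children* of length $m/D$;
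- a *closing zone* of length $m/J^2$.

Leaves have length at least $\sqrt N$.

For each non-leaf node $v$ of each parity round, choose a random *shift*

$$s(v)=(s_1,\ldots,s_h)\in\{0,\ldots,m/J^3-1\}^h.$$

Both zones of $v$ have the form

$$\xi\;\eta\;\;1^{s_1}0\;1^{s_2}0\cdots1^{s_h}0\;\;0\cdots0\,1.$$

Here $\eta=0$ in the opening zone and $\eta=1$ in the closing zone. The pattern fits because $h+3\le J$.

It remains to specify the bits $\xi$ and the bits in the leaves. We use pointers $\pi_1,\ldots,\pi_h$, which are $0$ when the round begins. After each bit of the round every pointer advances by one, with one exception: after a bit of the run $1^{s_i}$, the pointer $\pi_i$ advances by two in an opening zone and stays still in a closing zone. Every bit in a leaf equals the current parity

$$X_1[\pi_1]\oplus\cdots\oplus X_h[\pi_h],$$

and every bit $\xi$ is the complement of the current parity.

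Let $Y(v)$ be the string occupying $v$. Let the *address* $p(v)$ be the vector of pointers at its first bit. We use three properties.

**(P1)** Each pointer advances by exactly $|v|$ during $v$, since the effects of matching zones cancel. At every bit of $v$, the pointer $\pi_i$ lies in $[p_i(v),\,p_i(v)+|v|)$.

**(P2)** A child beginning $t$ positions after the start of $v$ has address $p(v)+s(v)+(t,\ldots,t)$.

**(P3)** At least $(1-2/J^2)^B|v|\ge(1-1/j)|v|$ positions of $v$ lie in leaves. Each pointer takes distinct values at these positions. Given $j$ and $h$, these values can be computed from $p(v)$ and $Y(v)$, because $Y(v)$ displays all the shifts inside $v$.

## 5 Compression with Enough Stacks

The upper bounds hold for every outcome of the random choices. We first reduce them to prediction.

**Lemma 5.1.** *Let $P$ be a $k$-stack predictor. Suppose that a family of disjoint finite intervals, with lengths tending to infinity, covers a set of positions of lower density at least $d$. Suppose that on each interval either $S$ is zero or all guesses of $P$ are correct. Then $R_k(S)\le1-d$.*

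*Proof.* The compressor runs $P$ and collects blocks of $t$ bits in its state. For a block of zeros it outputs $00$. For any other block on which $P$ was always correct it outputs $01$. Otherwise it outputs $1$ followed by the block.

The completed blocks can be decoded in order by running $P$, and the unfinished block is in the state. So the compressor is IL. Only $o(n)$ intervals meet the first $n$ positions. Hence the blocks lying inside intervals cover at least $dn-o(n)$ of these positions, and the output has length at most $(1-d+2/t)n+o(n)$. Let $t\to\infty$. ∎

With one stack per row, a predictor can follow the pointers by popping. This destroys the table and leaves no stack on which to save it. The remedy is to give up an occasional round and spend it making copies.

**Lemma 5.2.** *We have $R_0(S)\le a_1$, and $R_k(S)\le a_k$ for all $k\ge1$.*

*Proof.* Applying Lemma 5.1 to the rounds of type $0$ gives $R_1(S)\le R_0(S)\le a_1$.

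Let $k\ge2$ and fix an integer $e\ge1$. We describe a $k$-stack predictor. At the start of each segment it pushes a new bottom marker on every stack, and it never looks below these markers. It reads the type from the header, counting only up to $k$.

*Types outside $\{1,\ldots,k-1\}$.* It stores $1^N$ and moves this string back and forth between two stacks, one symbol per input bit. This locates the end of each round, and hence the end of the segment. Its guesses are arbitrary.

*Type $1$.* It uses two stacks as a tape, on which it marks off $N/2$ cells while reading the header. In each round the head crosses these cells and returns, using one track in each direction. It records $w$ in the first round and predicts all later rounds correctly.

*Types $2,\ldots,k-1$.* Here the table has $h$ rows, with $3\le h\le k$. During the first $h$ rounds the predictor pushes the columns on stack 1, timing the rounds with stacks 2 and 3. It then repeats a cycle of one *idle* round and $e$ *active* rounds until the segment ends.

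In an idle round it places $e$ copies of the table on each of the first $h$ stacks. The copies are separated by markers, and each has its first column on top. Beneath the copies on stack 1 it keeps a master copy in the original orientation.

To see that this is possible, let a *pass* pop a copy from one stack, in $N$ moves, while pushing it on at most two others. A pass reverses the orientation. With three stacks, at most three passes move a copy to any stack in either orientation. A pass onto two stacks then deposits one copy in a desired place and orientation, and leaves another to continue with. So a fixed list of $M=M(e,h)$ passes does the job. The predictor performs exactly $M$ moves per input bit, and therefore finishes exactly when the round ends.

In an active round, popping stack $i$ follows the pointer $\pi_i$. The guess is the sum modulo $2$, over $i$, of the $i$th entry of the top column of stack $i$. When no zone is being parsed, a wrong guess signals the bit $\xi$ of a new zone. The finite control parses the rest of the zone, popping zero, one or two columns per bit as prescribed. By (P1), one copy on each stack is used up exactly at the end of the round. All leaf bits of the round are guessed correctly.

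The leaves of active rounds fill a fraction $e/(e+1)-o(1)$ of such a segment. By (3) and Lemma 5.1,

$$R_k(S)\le1-f_0-\frac e{e+1}(f_1+\cdots+f_{k-1}).$$

The right side tends to $a_k$ as $e\to\infty$. ∎

## 6 Incompressibility with Too Few Stacks

Fix an IL extended compressor $C$ with exponent $\beta$. Implied constants may depend on $C$ and on the type under discussion.

A segment of stage $j$ is *timely* if $C$ makes at most $j^4N$ steps from the start of $S$ to the end of the segment. Within a timely segment, states have length $O((j^4N)^\beta)$, and any head position or stack height takes $O(j)$ bits to specify.

We call a type *hard for $C$* if, with probability $1$, all but finitely many timely segments $G$ of that type satisfy

$$\operatorname{out}(G)\ \ge\ jN-O(N)-O\!\left(\operatorname{time}(G)\,\frac{\log j}{j}\right).\tag{4}$$

Consider the random content of a segment, meaning the string $y_1\cdots y_j$ in type $\infty$, the string $w$ in type $1$, or the table in the other positive types. By (1), the probability that its complexity, given the prefix ending with the header, falls more than $j$ below its length is at most $2^{-j}$. The same holds without the condition. Since $\sum_j j2^{-j}<\infty$, with probability $1$ these events occur in only finitely many segments.

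### 6.1 Random Rounds and Repeated Rounds

**Lemma 6.1.** *Type $\infty$ is hard for $C$.*

*Proof.* We may assume $\operatorname{out}(G)\le jN$. The prefix $x$ ending with the header determines the configuration of $C$ at that point. By Lemma 2.4,

$$jN-j\le K(y_1\cdots y_j\mid x)\le\operatorname{out}(G)+o(N).\qquad∎$$

That a pushdown compressor gains nothing from repeating a suitable word is an idea from [13]. We give a direct argument that also covers extended compressors.

**Lemma 6.2.** *If the only store of $C$ is one stack, then type $1$ is hard for $C$.*

*Proof.* Let $G$ be timely, and let $x$ be the prefix ending with its header. Assume that $j$ is large and $K(w\mid x)\ge N-j$.

Cut $w$ into $J$ pieces of length $u=N/J$. This cuts the rounds into blocks numbered $1,\ldots,jJ$. We attach the bit preceding a round to its first block. Join blocks $b'<b$ if a symbol pushed during $b'$ is popped during $b$. By the stack discipline, no two joined pairs $(b_1,b_3)$ and $(b_2,b_4)$ satisfy $b_1<b_2<b_3<b_4$.

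Call $b$ *spoiled* if it is joined to some $b'<b$ with $b'\equiv b\pmod J$. The intervals $[b',b]$ arising from such pairs have lengths that are positive multiples of $J$. Any two are nested or have disjoint interiors.

By induction, a member of this family of length $tJ$ contains at most $2t-1$ members, including itself. Indeed, its maximal proper members have total length at most $tJ$, and if there is exactly one, it has length at most $(t-1)J$. Summing over the maximal members shows that at most $2j$ blocks are spoiled.

Let $b$ be unspoiled, with $\operatorname{out}(b)\le u$. We describe $w$ given $x$. First list the $J-1$ pieces other than the one in $b$. Next we supply the old stack symbols inspected during $b$.

- Symbols pushed before block $1$ are computable from $x$. Two numbers specify which of them $b$ pops.
- For each earlier block $b'$ joined to $b$, take the last moment at which the stack has its least height in $b'$. Give the state, top symbol and input position at that moment. The piece in $b'$ has been listed, so we can simulate the rest of $b'$. This yields every symbol that is pushed during $b'$ and survives it. Two numbers specify which of these $b$ pops.
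- At most one further old symbol is inspected without being popped. Give it explicitly.

These data and the states before and after $b$ take $O\big(jJ(j^4N)^\beta\big)=o(u/j)$ bits. Given the output during $b$, Lemma 2.4 recovers the missing piece. Therefore

$$N-j\le N-u+\operatorname{out}(b)+o(u/j).$$

So every unspoiled block has $\operatorname{out}(b)\ge(1-1/j)u$. It follows that

$$\operatorname{out}(G)\ge(jJ-2j)(1-1/j)u=jN-O(N).\qquad∎$$

### 6.2 Parity Rounds

Fix a type $k$ with $2\le k<\infty$, and let $h=k+1$. A node has about $D$ children. Measured in units of one child, and up to fixed powers of $J$, the $k$ heads can reach about $D^k$ combinations of places during the node. The random shift ranges over about $D^{k+1}$ alignments. We show that each combination of places helps with few alignments. For the other alignments, the compressor can only be helped by cells it has already visited within the node.

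Let $u\ge\sqrt N$ be the length of the nodes at some depth. Given the table, any address $p\in\{0,\ldots,N-u\}^h$ and any choice of the shifts inside such a node determine a string $Y$ of length $u$. For a string $W$, call $p$ *$W$-cheap* if some choice of these shifts gives

$$K(Y\mid W)\le(1-3/j)u.$$

**Lemma 6.3.** *Let $j$ be sufficiently large and $K(X)\ge hN-j$. For every string $W$ with $|W|\le J^5u$, at most $(2J^6u)^h$ addresses are $W$-cheap.*

Note that $W$ may depend on $X$ in any way.

*Proof.* Put $q=J^6$. Greedily choose $W$-cheap addresses $p^1,p^2,\ldots$ such that each $p^t$ has a coordinate $i(t)$ with

$$|p^t_{i(t)}-p^r_{i(t)}|\ge u\quad\text{for all }r<t.$$

Suppose the process stops before $q$ addresses are chosen. Then every coordinate of every $W$-cheap address differs by less than $u$ from the same coordinate of some chosen address. There are at most $(2qu)^h$ such addresses, as required.

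Suppose instead that it reaches $p^q$. Let $Y_1,\ldots,Y_q$ be strings witnessing cheapness. Let $F_t$ be the set of entries of row $i(t)$ used by the leaf bits of $Y_t$. By (P3), $|F_t|\ge(1-1/j)u$. By (P1), no entry of $F_t$ is used by any $Y_r$ with $r<t$. In particular the sets $F_t$ are disjoint.

Describe $X$ by giving:

- the parameters and the string $W$;
- the addresses $p^t$ and the indices $i(t)$;
- a shortest program for each $Y_t$ given $W$;
- the entries of $X$ outside $F_1\cup\cdots\cup F_q$, in order.

By (P3), the first three items determine the sets $F_t$ and the entries used by each leaf bit. A leaf bit of $Y_t$ is the sum of one entry of $F_t$ and one entry of each other row. Each of those other entries was either given explicitly or belongs to some $F_r$ with $r<t$. So the entries in $F_1,\ldots,F_q$ can be recovered in turn.

Since $|W|\le qu/j$, we obtain

$$K(X)\le|W|+O(qj)+q(1-3/j)u+hN-q(1-1/j)u\le hN-\frac{qu}{j}+O(qj).$$

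As $u\ge2^{j/2}$, this is less than $hN-j$ for large $j$, a contradiction. ∎

**Lemma 6.4.** *If $2\le k<\infty$ and $C$ has at most $k$ stores, then type $k$ is hard for $C$.*

*Proof.* We may assume that $C$ has exactly $k$ tapes. Put

$$L=\left\lfloor\frac{(1-\beta)j}{2\log D}\right\rfloor.$$

Then $L\le B$ and $L=\Theta(j/\log j)$. We consider the nodes $v'$ at depths $1,\ldots,L$ in the parity rounds of a segment $G$. We write $v$ for the parent of $v'$ and $u=|v'|$. Thus $|v|=Du$ and $u\ge N^{(1+\beta)/2}$.

*Step 1: few nodes have cheap addresses.* Number the cells of each tape from the position of its head when $v$ begins. A *view* of $v$ consists of the contents, at that moment, of one window

$$[(i-1)J^4u,\ (i+2)J^4u],\qquad i\in\{-D,\ldots,D\},$$

on each tape. There are at most $(3D)^k$ views. For large $j$, each is coded by at most $J^5u$ bits. Call $v'$ *lucky* if $p(v')$ is $W$-cheap for some view $W$ of $v$.

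Condition on the prefix of $S$ before $v$. This fixes $X$, $p(v)$ and all views of $v$, while $s(v)$ remains uniform. By (P2), $p(v')$ is uniform on a set of $(Du/J^3)^h$ addresses. If $K(X)\ge hN-j$, then Lemma 6.3 bounds the conditional probability that $v'$ is lucky by

$$\frac{(3D)^k(2J^6u)^h}{(Du/J^3)^h}=\frac{3^k2^hJ^{9h}}{D}\le6^hJ^{-2h}\le j^{-5}$$

for large $j$. Here we used $h=k+1\ge3$.

Let $Z_\ell$ be the total length of the lucky nodes at depth $\ell$ in $G$, and put $Z=\frac1L\sum_{\ell=1}^LZ_\ell$. The nodes at any one depth have total length at most $jN$. By Markov's inequality,

$$\Pr[\,Z>N\text{ and }K(X)\ge hN-j\,]\le j^{-4}.$$

Stage $j$ has $j$ segments. By the Borel–Cantelli lemma, with probability $1$ all but finitely many segments of type $k$ satisfy $Z\le N$. From now on, let $G$ be such a segment, assume that it is timely, and let $j$ be large.

*Step 2: savings on other nodes require overlap.* Call a node *slow* if more than $J^4$ times its length in steps are made during it. Since $G$ is timely, the slow nodes at any one depth have total length at most $N$.

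Let $\omega(v')$ be the number of cells that are scanned during $v'$ and were also scanned during $v$ before $v'$ began. Suppose that $v'$ is not lucky and that neither $v'$ nor $v$ is slow. We claim that

$$\operatorname{out}(v')\ge(1-4/j)u-c_0\,\omega(v'),\tag{5}$$

where $c_0$ is the number of bits needed to code a tape symbol. We may assume $\operatorname{out}(v')\le u$.

When $v'$ begins, each head is within distance $J^4Du$ of cell $0$. During $v'$ it makes at most $J^4u$ moves. So the windows of some view $W$ contain all cells scanned during $v'$.

On each tape, these cells form an interval. The cells counted by $\omega(v')$ form a subinterval, being the intersection of two intervals. Specify both intervals and the head position, and give the contents of the subinterval when $v'$ begins. At that moment, every other cell scanned during $v'$ still has the contents shown in $W$.

Add the states before and after $v'$ and the output during $v'$. Lemma 2.4 gives

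$$K(Y(v')\mid W)\le\operatorname{out}(v')+c_0\,\omega(v')+O\big(j+(j^4N)^\beta\big).$$

The last term is $o(u/j)$. The left side exceeds $(1-3/j)u$ because $v'$ is not lucky. This proves (5).

*Step 3: each step is charged at only one depth.* For a cell counted by $\omega(v')$, consider the first step during $v'$ that scans it. The previous scan of that cell took place during $v$ but before $v'$. So $v$ is the smallest node containing both scans, and $v'$ is its child containing the later one. The step and the tape therefore determine both the cell and $v'$. Summing over all depths and rounds,

$$\sum_{v'}\omega(v')\le k\operatorname{time}(G).\tag{6}$$

*Step 4: averaging over depths.* Fix $1\le\ell\le L$. The nodes at depth $\ell$ are disjoint and, by (P3), have total length at least $(1-1/j)(j-h)N$. Those that are lucky, are slow, or have a slow parent have total length at most $Z_\ell+2N$. Summing (5) over the others gives

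$$\operatorname{out}(G)\ge jN-O(N)-Z_\ell-c_0\sum_{v'\text{ at depth }\ell}\omega(v').$$

Average this over $\ell$. Using $Z\le N$ and (6), we obtain

$$\operatorname{out}(G)\ge jN-O(N)-\frac{c_0k\operatorname{time}(G)}{L}.$$

This is (4). ∎

### 6.3 Proof of Theorem 3.3

There are countably many compressors and types. We may therefore fix an outcome $S$ for which the probability-one conclusions of Lemmas 6.1, 6.2 and 6.4 hold whenever those lemmas apply.

Let $C$, $k$ and $\varepsilon$ be as in part 2. By the three lemmas, every type $\tau\ge k$ is hard for $C$. Choose a finite set $F$ of such types with $\sum_{\tau\in F}f_\tau>a_k-\varepsilon/2$.

Let $n$ be large, let $S\upharpoonright n$ end in stage $j$, and put $T=T_C(S\upharpoonright n)$. If $T>n\log n$, then the right side of (2) is negative for every $c\ge1$. So assume $T\le n\log n=O(j^32^j)$.

For $j-\frac12\log j\le j'\le j$, we have $(j')^42^{j'}=\Omega(j^{7/2}2^j)$, which exceeds $T$. Hence every complete segment of $S\upharpoonright n$ in these stages is timely. The earlier stages and the unfinished segment have total length $o(n)$.

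Sum (4) over the complete segments in these stages whose types lie in $F$. By (3), and since $j'\sim\log n$,

$$|C(S\upharpoonright n)|\ge(a_k-\varepsilon/2)n-o(n)-O\!\left(T\,\frac{\log\log n}{\log n}\right).$$

This proves part 2.

A member of $\mathrm{IL}_k$ is an extended compressor with $T=O(n)$. Thus $\rho_k(S)\ge a_k$ for $k\ge1$, and $\rho_0(S)\ge\rho_1(S)\ge a_1$. Together with Lemma 5.2, this proves part 1. ∎

### 6.4 Prediction and the Time Bound

The construction also gives an average-case form of Aanderaa's hierarchy, witnessed by a single input sequence.

**Corollary 6.5.** *For every $k\ge1$ there is a sequence $S$ with the following properties.*

1. *For every $\varepsilon>0$, some $(k+1)$-stack predictor errs on at most $\varepsilon n$ of the first $n$ bits, for almost all $n$.*
2. *Every extended predictor with $k$ stacks (or $k$ tapes, if $k\ge2$) that makes $o(n\log n/\log\log n)$ steps on $S\upharpoonright n$ errs on $n/2+o(n)$ of the first $n$ bits.*

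*Proof.* Take $a_1=\cdots=a_k=1$ and $a_i=0$ for $i>k$. The predictors in the proof of Lemma 5.2 give part 1.

Suppose that part 2 fails. After complementing the guesses if necessary, some such predictor makes at most $\theta n$ errors for infinitely many $n$, where $0<\theta<1/2$.

Cut its sequence of error indicators into blocks of length $t$. Encode the blocks by a prefix code that gives a block with $r$ errors the length $\lceil-\log(\theta^r(1-\theta)^{t-r})\rceil$, and keep the unfinished block in the state. The error indicators determine the input, so this defines an IL extended compressor with the same stores and the same order of running time.

Infinitely often, its output has length at most $(H(\theta)+1/t)n$, where $H$ is the binary entropy function. Since $H(\theta)<1$, this contradicts Theorem 3.3 for large $t$. ∎

**Remark 6.6.** It is shown in [17] that any multitape machine can be simulated on-line with two tapes, so that $T$ steps cost $O(T\log T/\log\log T)$. None of the proofs above uses this result. Apply it to the predictors of Lemma 5.2, and encode blocks as in Lemma 5.1. For each $\varepsilon>0$, this gives an IL two-tape compressor that runs in time $O(n\log n/\log\log n)$ and has ratio at most $a_{k+1}+\varepsilon$ on $S$. Hence, when $a_k>a_{k+1}$, the $o$ in the last sentence of Theorem 3.3 cannot be replaced by $O$ for $k\ge2$ tapes or for $k\ge4$ stacks.
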